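# A Corrector Algorithm with a Polylogarithmic Iteration Bound for Bounded Monotone LCP under Gaussian Skew Noise of Fixed Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear complementarity problems obtained from an arbitrary monotone matrix of norm at most 1 and an arbitrary vector of norm at most $R\sqrt n$. The matrix receives skew-symmetric Gaussian noise with entries of variance $\sigma^2/n$, and the vector receives Gaussian noise with entries of variance $\sigma^2$. For fixed $\sigma$ and $R$, we give a Newton method with correctors that, outside an event of superpolynomially small probability, finds the exact solution whenever there is one with $\|x\|\le R\sqrt n$. In exact arithmetic it uses $O(\log n)$ factorizations, $O(\log^{26}n)$ corrector steps, and one complementarity problem of order $O(\log^{14}n)$. Such a solution exists with high probability if $(e,e)$ is feasible for the unperturbed problem and $\sigma$ is small. The constants depend on $\sigma$ and $R$, and the iterates need not be interior.

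*Keywords.* Linear complementarity problem, corrector direction, skew-symmetric matrix, smoothed analysis, iteration complexity.

## 1. Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for a pair $(x,s)$ with

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

The problem is monotone if $w^TMw\ge0$ for all $w$. This is the class $P_*(0)$ of Kojima et al. [13]. It contains convex quadratic programming, and linear programming in self-dual form, where $M$ is skew-symmetric.

Interior-point methods (IPMs) solve monotone LCPs in $O(\sqrt nL)$ iterations, where $L$ is the number of bits of accuracy. Ai and Zhang [1] attained this bound in a wide neighborhood of the central path. Kheirfam and Chitsaz [12] analyzed a second-order corrector version of that method for $P_*(\kappa)$-LCP. Recently, Ma, Végh and Vladu [14] improved the classical dependence on $\kappa$. All these bounds grow at least like $\sqrt n$.

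Computation shows little of this growth. For random matrices $A^TA$ of order between 100 and 1300, the algorithm of [12] took between 7 and 10 iterations. After a random skew-symmetric matrix was added, it took exactly four at every order. This suggests a question: can a random skew part remove the polynomial dependence on $n$, whatever monotone matrix it is added to?

The classical probabilistic analyses keep the factor $\sqrt n$. Anstreicher et al. [2] proved an expected bound $O(\sqrt n\log n)$ for a model of random linear programs. The smoothed analyses of Spielman and Teng [17] and Dunagan et al. [7] allow arbitrary base data and very small noise, and they replace $L$ by a logarithm. We know of no published polylogarithmic bound on the number of Newton systems needed for an exact solution when the base matrix is arbitrary.

In this paper, we prove such a bound for noise of fixed relative size. Let $M_0$ be any monotone matrix with $\|M_0\|\le1$, let $\|q_0\|\le R\sqrt n$, and put

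$$M=M_0+\sigma S,\qquad S=\frac{Z-Z^T}{\sqrt{2n}},\qquad q=q_0+\sigma g. \tag{2}$$

Here $Z$ and $g$ have independent standard Gaussian entries, and $0<\sigma\le1\le R$ are fixed. Outside an event of negligible probability, our algorithm solves (1) whenever it has a solution with $\|x\|\le R\sqrt n$. It needs $O(\log n)$ factorizations, polylogarithmically many correctors, and one LCP of polylogarithmic order (Theorem 3.9). The condition on the solution can be dropped when $q_0=e-M_0e$ and $\sigma$ is small (Corollary 4.2).

The result is asymptotic, and the constants in the proof are at least exponential in $R/\sigma$. The algorithm is not an IPM. The model (2) is suggested by the experiments of [12], but differs from their test problems in distribution and scaling.

The noise adds no strong monotonicity, since $w^TSw=0$. Instead, we show that the optimal basis absorbs a constant share of any perturbation, even under a regularization as small as $\operatorname{polylog}(n)/n$. The skew part couples every small set of variables to this basis. As a result, all small regularized Schur complements are well conditioned, and one factorization can repair many wrong signs at once.

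We use several known ideas:

- the proximal point method [15];
- hard thresholding [4] with relaxed sparsity [10];
- the Kac–Rice formula [3];
- the continuity argument for local laws of random matrices [8];
- an expected determinant identity of Godsil–Gutman type [9];
- the splitting of a vector into sparse blocks [6].

The stabilizing effect of random antisymmetric interactions is also familiar from cavity calculations in ecology [5].

Section 2 describes the distribution of the solution. Section 3 states and analyzes the algorithm. Section 4 treats problems for which $(e,e)$ is feasible, and Section 5 concludes.

We write $e$ for the all-one vector, $xs$ for the componentwise product, and $v^+=\max\{v,0\}$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm. For a subspace $F$, $P_F$ is the orthogonal projection and $M_F$ is the compression of $M$ to $F$. Index sets are identified with coordinate subspaces. The density of $\mathcal N(0,\tau^2I_n)$ is $\varphi_\tau$, and $\ell=\ln n$. Positive constants $c,C$ depend only on $\sigma,R$ and may change from line to line, and $n$ is sufficiently large. A probability is *negligible* if it is $O(n^{-a})$ for every $a$.

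## 2. The Optimal Basis and Its Distribution

A complementary pair is determined by $y=x-s$. Its *basis* is $B=\{i:y_i>0\}$, and $N$ is the complement of $B$. On the orthant belonging to $B$, problem (1) reads $Jy=-q$. The $i$th column of $J$ is that of $M$ for $i\in B$ and that of $I$ for $i\in N$. Thus $\det J=\det M_B\ge0$.

For fixed monotone $M$ and almost every $q$, each solution has no zero component $y_i$ and has $\det M_B>0$. Two solutions satisfy $x^Ts'+x'^Ts=0$ by monotonicity, so they have the same basis and coincide. We denote the solution, when it exists, by $(x^*,s^*)$ or $y^*$. Unless stated otherwise, $B$ is its basis.

By a change of variables, the density of $y^*$ given $M$ is

$$\det M_B\ \varphi_\sigma(s-Mx-q_0). \tag{3}$$

Its total mass is the probability that (1) is solvable.

Let $\mathcal B$ be the event that the solution exists and

$$\|x^*\|\le R\sqrt n,\qquad \|S\|\le3,\qquad \|g\|\le2\sqrt n .$$

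The last two conditions fail with probability at most $e^{-cn}$. On $\mathcal B$ we have $\|M\|\le4$ and $\|y^*\|\le R_1\sqrt n$, where $R_1=6R+2$. An assertion holds *typically* if the probability that $\mathcal B$ occurs and the assertion fails is negligible.

For $\lambda>0$ let $G_F=(M_F+\lambda I)^{-1}$. Monotonicity gives

$$\lambda\|G_Fa\|^2\le a^TG_Fa,\qquad \lambda\|G_F^Ta\|^2\le a^TG_Fa,\qquad \lambda\|G_F\|_{HS}^2\le\operatorname{tr}G_F . \tag{4}$$

If $a\in F$ is a unit vector and $F'=F\cap a^\perp$, block inversion and (4) give

$$\frac{\det(M_{F'}+\lambda I)}{\det(M_F+\lambda I)}=a^TG_Fa,\qquad |\operatorname{tr}G_F-\operatorname{tr}G_{F'}|=\frac{|a^TG_F^2a|}{a^TG_Fa}\le\frac1\lambda. \tag{5}$$

Given $y^*$, the matrix $S$ is no longer Gaussian. The next lemma shows that a few of its rows still obey Gaussian tail bounds.

**Lemma 2.1.** *Condition on $y^*$, with $\|x^*\|\le R\sqrt n$. Let $E\perp F$ be subspaces, $h=\dim E$, and $\Xi=P_FS|_E$. Condition also on all entries of $S$ outside $\Xi$ and its transposed block, in an orthonormal basis adapted to $E$ and $F$. There is a Gaussian law $\gamma$ for $\Xi$, with covariance at least $I/(n(1+R^2))$, such that every event $\mathcal A$ has conditional probability at most $9^h\gamma(\mathcal A)^{1/2}$. If $E,F\perp x^*$, the entries of $\Xi$ are independent $\mathcal N(0,1/n)$ under $\gamma$.*

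*The subspaces may depend on $y^*$. If they lie in a coordinate subspace $\mathbb R^D$, they may also depend on the entries of $S$ outside $D\times D$.*

*Proof.* By (3), the density of $S$ given $y^*$ is proportional to

$$\det M_B\cdot\exp\Big(-\frac n2\sum_{i<j}S_{ij}^2-\frac1{2\sigma^2}\|s^*-M_0x^*-q_0-\sigma Sx^*\|^2\Big).$$

Since $\|Sx\|^2\le\|x\|^2\sum_{i<j}S_{ij}^2$, the Gaussian factor has precision at most $n(1+R^2)I$. Fixing some coordinates preserves this bound, and we let $\gamma$ be the resulting law. If $E,F\perp x^*$, then $Sx^*$ does not involve $\Xi$.

Changing $\Xi$ changes $M$ by a matrix of rank at most $2h$. So $\pi=\det M_B$ is a nonnegative polynomial in $\Xi$ of degree at most $2h$. Gaussian hypercontractivity [11, Chapter 5] states that $\|\pi\|_4\le3^{d/2}\|\pi\|_2$ for polynomials of degree at most $d$. With Hölder's inequality this gives $\|\pi\|_2\le9^h\|\pi\|_1$. Now apply the Cauchy–Schwarz inequality to $\mathbb E_\gamma[\pi1_{\mathcal A}]/\mathbb E_\gamma\pi$. □

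## 3. A Regularized Corrector Algorithm

For a center $z$ and $\lambda>0$, the *proximal problem* is

$$s=(M+\lambda I)x+q-\lambda z,\qquad xs=0,\qquad x,s\ge0. \tag{6}$$

It has a unique solution $(\bar x,\bar s)$, which depends continuously on $z$. Monotonicity gives $(\bar x-x^*)^T(\bar x-z)\le0$, that is,

$$\|\bar x-x^*\|^2+\|\bar x-z\|^2\le\|z-x^*\|^2. \tag{7}$$

Given a trial basis $\hat B$ with complement $\hat N$, let $(x(v),s(v))$ solve

$$s=(M+\lambda I)x+q-\lambda z,\qquad s_{\hat B}=v_{\hat B},\qquad x_{\hat N}=v_{\hat N}, \tag{8}$$

and put $u(v)=(x(v)_{\hat B},s(v)_{\hat N})$. The choice $v=0$ is the active-set Newton step. A corrector changes $v$ in response to the signs of $u(v)$ and solves (8) again with the same matrix.

Let $H_k$ keep the $k$ largest entries of a nonnegative vector and set the others to zero. For a constant $\theta\in(0,1)$ define

$$\lambda_0=1,\quad k_0=n,\qquad \lambda_p=\theta2^{-p},\quad k_p=\lfloor\theta\lambda_pn/\ell\rfloor\quad(p\ge1).$$

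Let $\bar p$ be the last index with $\lambda_p\ge\ell^{10}/n$.

> **Regularized Corrector Algorithm**
>
> **Input:** $M$, $q$ and $\theta$. Set $x:=0$ and $\hat B:=\emptyset$.
>
> **for** $p=0,1,\dots,\bar p$ **do**
> 1. Set $\lambda:=\lambda_p$ and factorize $M_{\hat B}+\lambda I$.
> 2. Repeat the following proximal step $\lceil\ell^{23}\rceil$ times:
>    - set $z:=x$ and $v:=0$;
>    - apply $\lceil\ell^2\rceil$ correctors $v:=H_{k_p}\big((v-\theta u(v))^+\big)$;
>    - set $(x,s):=(x(v),s(v))$.
> 3. Set $\hat B:=\{i:x_i>s_i\}$.
>
> **Termination:** Set $U:=\{i:|x_i-s_i|\le\ell^{13}/n\}$. Solve $s=Mx+q$ with $s_{\hat B\setminus U}=0$ and $x_{\hat N\setminus U}=0$, imposing nonnegativity and complementarity only on $U$.

Figure 1: The algorithm

We first record three facts that need noise only in $q$. Let $m_j$ be the $j$th smallest of the numbers $|y_i^*|$.

**Lemma 3.1.** *Consider the LCP with a fixed monotone matrix $A$, $\|A\|\le4$, and the vector $q_0+\tau g$, where $\sigma\le\tau\le R_1+2$. Let $\mathcal R$ be the event that it has a solution with $\|y^*\|\le R_1\sqrt n$. There is a constant $\delta>0$ such that the following hold.*

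*(i) Outside an event of negligible probability, a solution satisfies*

$$m_j\ge\frac j{\ell n}\qquad(\ell\le j\le n). \tag{9}$$

*(ii) For each index set $D$, $\Pr\{\mathcal R,\ B=D\}\le e^{-cn}$.*

*(iii) $\Pr\{\mathcal R,\ g^Tx^*\ge-\delta n\}\le e^{-cn}$.*

*Proof.* Let $|T|=j$, $\Gamma\ge1$ and $t\le1/\Gamma$. We claim that

$$\Pr\{\|y^*_T\|_\infty\le t,\ \|(J^Tg)_T\|_1\le\Gamma j\}\le(C\Gamma t)^j. \tag{10}$$

Fix the orthant and the components outside $T$. The density of $y_T$ is proportional to $e^{-\|g\|^2/2}$, where $g=-(Jy+q_0)/\tau$ and $\|J\|\le5$. Suppose the event contains a point of this slice. Expansion at that point shows that the logarithm of the density varies by at most $Cj$ on the box $\|y_T\|_\infty\le1/\Gamma$. Comparing the volumes of the two boxes proves (10).

(i) Take $\Gamma=\ell^{3/4}$. Except with negligible probability, $\|g\|_\infty$ and $\|A^Tg\|_\infty$ are at most $\Gamma$. By (10), the remaining probability that (9) fails is at most

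$$\sum_{j\ge\ell}\binom nj\Big(\frac{C\Gamma j}{\ell n}\Big)^j\le\sum_{j\ge\ell}(C\ell^{-1/4})^j,$$

which is negligible.

(ii) We may assume that the matrix $J$ of $D$ is nonsingular. The Gaussian vector $y=-J^{-1}(q_0+\tau g)$ has the law of $y'+(\tau/5)g'$, where $g'$ is standard and independent of $y'$. If $\|y\|\le R_1\sqrt n$ and $\|g'\|\le2\sqrt n$, at least half of the $|y'_i|$ are at most $C$. Given $y'$, each corresponding $y_i$ has its prescribed sign with probability at most $1-c$, independently of the others.

(iii) Take two independent copies $g,g'$, with solutions $y,y'$ and bases $B,B'$. Suppose that both lie in the event in question. By (ii) and a union bound, there is a constant $\epsilon>0$ such that $|B\triangle B'|>3\epsilon n$ except with probability $e^{-cn}$.

Apply (10) with $j=\lceil\epsilon n\rceil$ and $\Gamma=10/\sqrt\epsilon$. The condition on $J^Tg$ holds whenever $\|g\|\le2\sqrt n$. So for a small constant $t$, except with probability $e^{-cn}$, each solution has at most $\epsilon n$ components of modulus at most $t$.

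Choose $\delta$ with $4(R_1+2)\delta\le\epsilon t^2$. By independence, $x^Tg'$ and $x'^Tg$ are at most $\delta n$ except with probability $2e^{-\delta^2n/(2R_1^2)}$. Outside all these exceptions, monotonicity gives

$$\epsilon nt^2<\sum_{i\in B\triangle B'}|y_iy_i'|=x^Ts'+x'^Ts\le\tau(x-x')^T(g'-g)\le4\tau\delta n,$$

a contradiction. Hence the square of the probability in (iii) is exponentially small. □

We return to the model (2). Applying Lemma 3.1 given $S$ shows that typically (9) holds, $x^*\ne0$ and $|N|\ge cn$. Define

$$V=\mathbb R^B\cap(x^*)^\perp,\qquad A_0=(M_0)_V,\qquad f(\omega)=\frac1n\operatorname{tr}(A_0+\omega I)^{-1}.$$

The next inequality can fail for a prescribed basis. It holds for the basis that the perturbed problem selects.

**Lemma 3.2.** *There is a constant $\omega_0\in(0,1)$ such that typically $\sigma^2f(\omega_0)>\omega_0+\omega_0^2$.*

*Proof.* In this proof, constants in exponents do not depend on $\omega_0$. Let $\mathcal Y$ be the set of $y$ with $\|y\|\le R_1\sqrt n$ and $x\ne0$ for which the inequality fails. We bound the density of $y^*$ on $\mathcal Y$, restricted to $\|S\|\le3$. Put $\eta=s-M_0x-q_0$.

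By (4) and (5),

$$\det M_B\le\det(M_B+\omega_0I)\le\frac{25}{\omega_0}\det(M_V+\omega_0I).$$

For fixed $y$, the matrix $M_V$ is independent of $Sx$. By (3), the density is therefore at most

$$\frac{25}{\omega_0}\ \mathbb E\det(M_V+\omega_0I)\ \ \mathbb E\,\varphi_\sigma(\eta-\sigma Sx). \tag{11}$$

Expand the determinant in minors of $\sigma S_V$. Nonprincipal minors have mean zero, by changing the sign of one coordinate. Principal minors of odd order vanish. A principal minor of even order $k$ is a squared Pfaffian with mean $(k-1)!!\,(\sigma^2/n)^{k/2}$. Hence, with $\zeta\sim\mathcal N(0,\sigma^2/n)$,

$$\mathbb E\det(M_V+\omega_0I)=\mathbb E\det\big(A_0+(\omega_0+\zeta)I\big)\le\mathbb E\det\big(A_0+(\omega_0+|\zeta|)I\big).$$

The eigenvalues of $A_0$ have nonnegative real parts. So $f(\omega)/\omega$ is nonincreasing and $f(\omega)\le1/\omega$. For $t\ge0$,

$$\ln\frac{\det(A_0+(\omega_0+t)I)}{\det(A_0+\omega_0I)}-\frac{nt^2}{2\sigma^2}=n\int_{\omega_0}^{\omega_0+t}\Big(f(\omega)-\frac{\omega-\omega_0}{\sigma^2}\Big)d\omega .$$

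On $\mathcal Y$ the integrand is at most $3\omega_0/\sigma^2$ for $\omega\le2$, and at most $-1/2$ for $\omega\ge2$. Using (5) once more, we obtain

$$\mathbb E\det(M_V+\omega_0I)\le C\omega_0^{-1}\sqrt n\,e^{C\omega_0n}\det\big((M_0)_B+\omega_0I\big). \tag{12}$$

The vector $Sx$ has covariance $(\|x\|^2I-xx^T)/n$. With $\tau^2=\sigma^2(1+\|x\|^2/n)$, it follows that

$$\mathbb E\,\varphi_\sigma(\eta-\sigma Sx)=\frac\tau\sigma\,\varphi_\tau(\eta)\exp\Big(-\frac{(x^T\eta)^2}{2n\tau^2}\Big). \tag{13}$$

Round $\tau$ up to a multiple $\tau'$ of $1/n$. Since $\|\eta\|\le C\sqrt n$, we have $\varphi_\tau(\eta)\le Ce^{C\omega_0n}\varphi_{\tau'}(\eta-\omega_0x)$.

For each of the $O(n)$ values of $\tau'$, the function

$$\det\big((M_0)_B+\omega_0I\big)\,\varphi_{\tau'}(\eta-\omega_0x)$$

is the density of the solution of the LCP with data $M_0+\omega_0I$ and $q_0+\tau'g'$. Here $\tau'g'=\eta-\omega_0x$. By Lemma 3.1(iii), the part of $\mathcal Y$ where $x^Tg'\ge-\delta n$ has mass at most $e^{-cn}$ under this density. On the rest of $\mathcal Y$ we have $x^T\eta\le-\sigma\delta n/2$, provided $\omega_0$ is small. There the last factor in (13) is at most $e^{-cn}$.

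Thus (11) integrates over $\mathcal Y$ to at most $C\omega_0^{-2}n^{3/2}e^{(C\omega_0-c)n}$. It remains to choose $\omega_0$ small. □

The next lemma shows how the skew part turns a large resolvent trace into strong monotonicity.

**Lemma 3.3.** *In the setting of Lemma 2.1, let $1/n\le\lambda\le1$ and $h\le c\lambda n/\ell$. Let $\Sigma$ be the Schur complement on $E$ of $M_{E\oplus F}+\lambda I$. Except with conditional probability $e^{-c\lambda n}$, the conditions $\|S\|\le3$ and $\operatorname{tr}G_F\ge\omega_0n/3$ imply*

$$a^T\Sigma a\ge c\|a\|^2\quad(a\in E),\qquad \|P_EG_{E\oplus F}P_E\|=\|\Sigma^{-1}\|\le C.$$

*Proof.* The matrix $G_F$ is fixed by the conditioning, and we assume its trace is at least $\omega_0n/3$. Let $Q=(M_0+M_0^T)/2+\lambda I$. For a unit vector $a\in E$,

$$a^T\Sigma a=\|Q^{1/2}w\|^2,\qquad w=a-G_F(P_FM_0a+\sigma\Xi a).$$

Under $\gamma$, write $\Xi=\Xi'+\alpha\Xi''$, where $\alpha=(1+R^2)^{-1/2}$ and $\Xi''$ is an independent matrix with independent $\mathcal N(0,1/n)$ entries. Given $\Xi'$,

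$$a^T\Sigma a=\sigma^2\alpha^2\|b+\Lambda\xi\|^2,\qquad \Lambda=Q^{1/2}G_F,\quad \xi\sim\mathcal N(0,I/n),$$

with $b$ fixed. The matrix $\Lambda^T\Lambda=(G_F+G_F^T)/2$ has trace $\operatorname{tr}G_F$ and norm at most $1/\lambda$. Hence

$$\mathbb E\exp\Big(-\frac{\lambda n}2\|b+\Lambda\xi\|^2\Big)\le\det(I+\lambda\Lambda^T\Lambda)^{-1/2}\le e^{-\lambda\operatorname{tr}G_F/4}.$$

By Markov's inequality, $a^T\Sigma a\ge\sigma^2\alpha^2\omega_0/12$ except with $\gamma$-probability $e^{-\omega_0\lambda n/24}$.

If $\|S\|\le3$, the linear map $a\mapsto Q^{1/2}w$ has norm at most $Cn$. So it suffices to consider an $n^{-2}$-net of the unit sphere of $E$, with at most $n^{3h}$ points. A union bound and Lemma 2.1 finish the proof. □

We now carry Lemma 3.2 from a constant scale down to a scale near $1/n$.

**Lemma 3.4.** *Typically $\operatorname{tr}(M_V+\lambda I)^{-1}\ge\omega_0n/2$ for all $\lambda\in[\ell^5/n,\omega_0/2]$.*

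*Proof.* Condition on a $y^*$ satisfying Lemma 3.2. Write $G=G_V$ and $\chi(\lambda)=\operatorname{tr}G/n$. We show that $\lambda+\sigma^2\chi(\lambda)\ge\omega_0$ on $[\ell^5/n,\omega_0]$, which implies the assertion.

This inequality holds at $\lambda=\omega_0$, and $|\chi'|\le n^2$. If it fails somewhere, then a point of a fixed grid of mesh $n^{-4}$ satisfies

$$|\lambda+\sigma^2\chi-\omega_0|\le2n^{-2}. \tag{14}$$

It suffices to exclude (14) at each grid point, with uniformly negligible failure probability.

Fix an orthonormal basis $(e_i)$ of $V$ and let $\bar G=(A_0+\omega_0I)^{-1}$. For one index $i$, put $a=\bar Ge_i$ and $w=Ga$. Under (14) we have

$$|w_i|\le C,\qquad \lambda\|w\|^2\le a^TGa\le C. \tag{15}$$

This is immediate if $\lambda\ge\omega_0/2$. Otherwise it follows from Lemma 3.3 with $E=\operatorname{span}(e_i,a)$ and $F=V\cap E^\perp$. The trace condition holds by (14) and (5).

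Let $G'$ be the resolvent on $V\cap e_i^\perp$. Let $\xi$ and $b$ be the $i$th columns of $S_V$ and $A_0$, and let $a'$ and $w'$ be $a$ and $w$, all with the $i$th entry deleted. Then

$$w'=G'(a'-w_ib)-\sigma w_iG'\xi,$$

and skew-symmetry gives

$$(S_Vw)_i=-\xi^Tw'=-\xi^TG'(a'-w_ib)+\sigma w_i\,\xi^TG'\xi. \tag{16}$$

Apply Lemma 2.1 to $\xi$, which is $\mathcal N(0,I/n)$ under $\gamma$. Except with probability $Ce^{-c\ell^2}$, the projection of $\xi$ on $\operatorname{span}(G'a',G'b)$ has norm at most $\ell/\sqrt n$, and

$$|\xi^TG'\xi-\operatorname{tr}G'/n|\le\ell^2\|G'\|_{HS}/n.$$

The second bound is the Hanson–Wright inequality [16]: a deviation of $t\|G'\|_{HS}/n$, with $t\ge1$, has probability at most $2e^{-ct}$.

By (4), (5) and (14), we get $\xi^TG'\xi=\chi+O(\ell^2/\sqrt{\lambda n})$ and $\|G'\xi\|\le C/\sqrt\lambda$. Together with (15), this gives $\|G'(a'-w_ib)\|\le C/\sqrt\lambda$. So (16) becomes

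$$(S_Vw)_i=\sigma\chi w_i+O(\ell^{-1/2}),$$

and we may assume this for every $i$.

Finally, $\bar G-G=\bar G(\sigma S_V+(\lambda-\omega_0)I)G$. Taking traces and using (14),

$$f(\omega_0)-\chi=\frac1n\sum_ie_i^T\big(\sigma S_V+(\lambda-\omega_0)I\big)G\bar Ge_i=O(\ell^{-1/2}).$$

Hence $\sigma^2f(\omega_0)\le\omega_0+o(1)$, contrary to Lemma 3.2. □

Call a pair $(w,t)$ *$T$-compatible* if its nonbasic part $(t_B,w_N)$ is supported in $T$. For such a pair, $w^Tt=w_T^Tt_T$.

**Lemma 3.5.** *There are constants $c_1>0$ and $K\ge26$ such that the following holds typically, with a failure bound uniform in the prescribed value $\lambda\in[\ell^5/n,\omega_0/2]$. For every $T$ with $|T|\le c_1\lambda n/\ell$, every $T$-compatible pair with $t=(M+\lambda I)w+r$ satisfies*

$$t_T=\Sigma_Tw_T+\Pi_Tr, \tag{17}$$

*where*

$$\|a\|^2+\|\Sigma_Ta\|^2\le K\,a^T\Sigma_Ta\quad(a\in\mathbb R^T),\qquad\|\Pi_T\|\le\sqrt{K/\lambda}. \tag{18}$$

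*Proof.* Put $F=B\setminus T$. Eliminating $w_F$ gives (17) with

$$\Sigma_T=M_T+\lambda I-M_{TF}G_FM_{FT},\qquad \Pi_Tr=r_T-M_{TF}G_Fr_F .$$

Lemma 3.3 with $E=\mathbb R^T$ gives $a^T\Sigma_Ta\ge c\|a\|^2$.

Next let $E'\subset\mathbb R^F$ be spanned by the columns of $M_{FT}$ and $M_{TF}^T$. This space has dimension at most $2|T|$ and is determined by entries outside $F\times F$. Lemma 3.3 for $E'$ and its orthogonal complement in $\mathbb R^F$ gives $\|P_{E'}G_FP_{E'}\|\le C$. Therefore $\|\Sigma_T\|\le C$.

In both applications the trace condition holds by Lemma 3.4, because (5) changes the trace by at most $(3|T|+1)/\lambda=o(n)$. For small $c_1$, the failure probability $e^{-c\lambda n}$ permits a union bound over all $T$. This proves the first part of (18).

The vector $w=\Pi_T^Ta$ satisfies $\lambda\|w\|^2\le w^T(M+\lambda I)w=a^T\Sigma_Ta\le K\|a\|^2$. This proves the second part. □

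The progress of the proximal steps comes from the following error bound.

**Lemma 3.6.** *For each prescribed $\Delta\in[\ell^7/(4n),1]$, the following holds typically, with a failure bound uniform in $\Delta$. If $x,s\ge0$, $xs=0$ and $\|x-x^*\|\ge\Delta\sqrt n$, then*

$$\|s-Mx-q\|\ge c\,\Delta^2\sqrt n/\ell^5 .$$

*Proof.* Put $\nu=c_2\Delta/\ell$ for a small constant $c_2$, and let $j=\lfloor c_1\nu n/(3\ell)\rfloor$. Thus $j$ has order $\Delta n/\ell^2$. We use Lemma 3.5 with $\lambda=\nu$.

For $|T|=2j$, put $F=B\setminus T$. Let $L_T$ be spanned by the left singular vectors of $M_F$ with singular values at most $\nu$, and let

$$W_T=\{w\in\mathbb R^{B\cup T}:(Mw)_F\in L_T\}.$$

By (18), $\operatorname{tr}G_B=\sum_{i\in B}1/\Sigma_{\{i\}}\le Kn$. So (4) and (5) give

$$\dim W_T=2j+\dim L_T\le2j+4\nu^2\|G_F\|_{HS}^2\le C\nu n,$$

with $C$ independent of $c_2$.

*Step 1: Every direction in $W_T$ meets many small slacks.* We claim that typically, for all such $T$ and all $w\in W_T$, at least $j$ indices $i\in N\setminus T$ satisfy

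$$s_i^*\le\Delta,\qquad (Mw)_i\le-4\|w\|/\sqrt n. \tag{19}$$

Condition on $B$, $S_B$ and $g_B$. These determine $x^*$, and we may assume $|N|\ge cn$ and $\|x^*\|\le R\sqrt n$. Fix $T$ and condition also on the entries of $S$ between $T$ and $B$, which determine $W_T$. We need only consider outcomes with $\dim W_T\le C\nu n$. The pairs $(S_{i,B\cup T},g_i)$, $i\in N\setminus T$, are now independent. Each has its original Gaussian law conditioned on $s_i^*>0$.

Fix a unit vector $w\in W_T$. For at least $|N|/2$ of these indices,

$$|(M_0x^*+q_0)_i|\le C,\qquad |(M_0w)_i|\le C/\sqrt n.$$

For such an index, the event $(Mw)_i\le-5/\sqrt n$ has original probability at least $c$. This remains true after intersecting with $|(Sx^*)_i|\le C'$, for large $C'$. The independent variable $g_i$ then places $s_i^*$ in $(0,\Delta]$ with probability at least $c\Delta$. Conditioning on $s_i^*>0$ only increases the probability of the whole event.

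By Chernoff's bound, at least $c\Delta n\ge j$ indices have these properties, except with probability $e^{-c\Delta n}$. Take a union bound over $T$ and over a $1/n$-net of the unit sphere of $W_T$. There are at most $n^{2j}(3n)^{C\nu n}\le e^{Cc_2\Delta n}$ cases. For small $c_2$ this proves (19).

*Step 2: Reduction to a sparse nonbasic part.* Let $\rho=\|s-Mx-q\|$ and suppose that $\rho\le\epsilon\Delta^2\sqrt n/\ell^5$. Monotonicity gives $x^Ts^*+s^Tx^*\le\rho\|x-x^*\|$. Move $(x,s)$ along the segment toward $(x^*,s^*)$ until $\|x-x^*\|=\Delta\sqrt n$. The new pair is nonnegative, and $w=x-x^*$, $t=s-s^*$ satisfy

$$t=Mw+r,\qquad\|r\|\le\rho,\qquad\sum_iv_i|y_i^*|\le\rho\Delta\sqrt n,$$

where $v=(t_B,w_N)\ge0$.

Let $T$ consist of the $j$ indices with smallest $|y_i^*|$ and the $j$ other indices with largest $v_i$. Split the rest of $v$, in decreasing order, into blocks $v^1,v^2,\dots$ of size $j$. The norm of each block is at most $j^{-1/2}$ times the sum of the preceding $j$ entries. Hence (9) gives

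$$\sum_b\|v^b\|\le\frac{\ell n}{j^{3/2}}\,\rho\Delta\sqrt n\le C\beta,\qquad \beta:=\frac{\ell^4\rho}{\sqrt\Delta}\le C\epsilon\Delta\sqrt j .$$

Let $(w',t')$ solve $t'=(M+\nu I)w'$ with nonbasic part $\sum_bv^b$. Apply (18) to each block, adding any set $D$ of $j$ indices to its support, and sum. Since a pair with $t=(M+\nu I)w$ has $\nu\|w\|^2\le w^Tt$, we obtain

$$\|w'\|\le C\beta/\sqrt\nu,\qquad \|t'_D\|\le C\beta.$$

The pair $(w-w',t-t')$ is $T$-compatible, and

$$t-t'=M(w-w')+r',\qquad r'=r-\nu w',\qquad\|r'\|\le C\beta\sqrt\nu .$$

*Step 3: The contradiction.* Use the singular values of $M_F$ larger than $\nu$ to choose $w''\in\mathbb R^F$ with

$$M_Fw''=-(I-P_{L_T})r'_F,\qquad \|w''\|\le\|r'\|/\nu.$$

Then $\|(M_F+\nu I)w''\|\le2\|r'\|$. For $D\subset N\setminus T$ with $|D|=j$, the bound on $\Pi_{T\cup D}$ gives $\|(Mw'')_D\|\le C\beta$.

The vector $\bar w=w-w'-w''$ lies in $W_T$. For small $\epsilon$,

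$$\|\bar w\|\ge\Delta\sqrt n-C\beta/\sqrt\nu\ge\Delta\sqrt n/2.$$

Let $D$ consist of $j$ indices satisfying (19) for $\bar w$. On $D$ we have $t_i\ge-s_i^*\ge-\Delta$ and $(M\bar w)_i\le-2\Delta$. Since $t-M\bar w=t'+Mw''+r'$,

$$\Delta\sqrt j\le\|(t'+Mw''+r')_D\|\le C\beta\le C\epsilon\Delta\sqrt j .$$

This is impossible for a small constant $\epsilon$. □

The rest of the analysis is deterministic. Fix

$$0<\theta\le\theta_0:=\min\{1/K,\ c_1/3,\ \omega_0/2\},$$

and from now on let constants depend also on $\theta$. For $p\ge1$ put

$$\Delta_p=\frac{\lambda_p}{\ell^3},\qquad j_p=\Big\lceil\frac{\lambda_pn}{\ell^{5/4}}\Big\rceil,\qquad \rho_p=\frac{j_p^{3/2}}{\ell n}.$$

We assume $\mathcal B$, (9), Lemma 3.5 for $\lambda_1,\dots,\lambda_{\bar p}$, and Lemma 3.6 for $\Delta_1/2,\dots,\Delta_{\bar p+1}/2$.

Let $\|a\|_{(j)}=\max_{|T|=j}\|a_T\|$. The sign of $y_i$ is *wrong* if $y_iy_i^*\le0$. Among any $2j$ indices, at least $j$ have $|y_i^*|\ge m_j$. So (9) gives

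$$\|y-y^*\|_{(j_p)}<\rho_p\quad\Longrightarrow\quad y\text{ has fewer than }2j_p\text{ wrong signs}. \tag{20}$$

**Lemma 3.7.** *Let $1\le p\le\bar p$ and $\|z-x^*\|\le2\Delta_p\sqrt n$. Then the solution $\bar y=\bar x-\bar s$ of (6) with $\lambda=\lambda_p$ satisfies $\|\bar y-y^*\|_{(j_p)}\le\rho_p/2$.*

*Proof.* The differences $w=\bar x-x^*$ and $t=\bar s-s^*$ satisfy $w^Tt\le0$ and $t=(M+\lambda I)w+r$, where $r=\lambda(x^*-z)$.

Suppose first that $\|\bar y-y^*\|_{(j_p)}<\rho_p$. Let $T$ consist of the indices with wrong sign and the $j_p$ indices attaining this norm. By (20), $|T|\le3j_p$, and the pair is $T$-compatible. From (17) we get $w_T^T\Sigma_Tw_T\le\|w_T\|\|\Pi_Tr\|$. Hence (18) gives

$$\|\bar y-y^*\|_{(j_p)}\le\|w_T\|+\|t_T\|\le\frac{C\|r\|}{\sqrt\lambda}\le\frac{C\lambda^{3/2}\sqrt n}{\ell^3}\le\frac{\rho_p}2,$$

because $\rho_p\ge\lambda^{3/2}\sqrt n/\ell^{23/8}$.

So the norm takes no value in $(\rho_p/2,\rho_p)$ as $z$ ranges over the given ball. It is continuous in $z$ and vanishes at $z=x^*$, which proves the lemma. □

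**Lemma 3.8.** *Suppose that $p=0$ and $\|z-x^*\|\le2R\sqrt n$, or that $p\ge1$, $\|z-x^*\|\le2\Delta_p\sqrt n$ and $|\hat B\triangle B|\le4j_p$. Then a proximal step returns a pair with $\|x-\bar x\|+\|s-\bar s\|\le n^{-10}$.*

*Proof.* Let $\bar v=(\bar s_{\hat B},\bar x_{\hat N})$, so that $\bar v=(\bar v-\theta u(\bar v))^+$. Write $k=k_p$, $a=(v-\theta u(v))^+$ and $v'=H_k(a)$.

Let $p\ge1$. By Lemma 3.7 and (20), the support of $\bar v$ has size $m\le6j_p=o(k)$. Let $T$ be the union of $\hat B\triangle B$ and the supports of $v$, $v'$ and $\bar v$. Then $|T|\le3k\le c_1\lambda n/\ell$, and the pair $(x(v)-\bar x,s(v)-\bar s)$ is $T$-compatible. For $d=v-\bar v$ and $b=(u(v)-u(\bar v))_T$, inequality (18) reads

$$\|d\|^2+\|b\|^2\le K\,d^Tb .$$

For $p=0$ this holds with $T=\{1,\dots,n\}$, since $\lambda=1$, $\|M+I\|\le5$ and $K\ge26$. In both cases,

$$\|a_T-\bar v\|\le\|d-\theta b\|\le(1-\theta/K)\|d\|.$$

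Thresholding has no effect when $p=0$. When $p\ge1$, the vector $v'$ is obtained by thresholding $a_T$. Deleting an entry outside the support of $\bar v$ brings it closer to $\bar v$. If a nonzero entry is deleted, at least $k-m$ retained entries lie outside that support. So every deleted entry is at most $\|a_T-\bar v\|/\sqrt{k-m}$. Therefore

$$\|v'-\bar v\|\le\Big(1+\sqrt{\frac m{k-m}}\Big)\|a_T-\bar v\|\le\Big(1-\frac\theta{2K}\Big)\|v-\bar v\|.$$

Finally, $\|\bar v\|\le C\sqrt n$, and the map $v\mapsto(x(v),s(v))$ has Lipschitz constant at most $C/\lambda\le Cn$. Thus $\lceil\ell^2\rceil$ correctors suffice. □

**Theorem 3.9.** *Fix $0<\sigma\le1\le R$ and $0<\theta\le\theta_0(\sigma,R)$. Let $M_0$ be any monotone matrix with $\|M_0\|\le1$, let $\|q_0\|\le R\sqrt n$, and let $(M,q)$ be given by (2). Outside an event whose probability is negligible, uniformly in $M_0$ and $q_0$, the following holds.*

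*If (1) has a solution with $\|x^*\|\le R\sqrt n$, then the algorithm in Figure 1, run in exact arithmetic, returns it. The algorithm uses $O(\log n)$ factorizations and $O(\log^{26}n)$ solves with the factorized matrices. In addition, it solves one monotone horizontal LCP of order at most $2\ln^{14}n$.*

*Proof.* The assumptions made before Lemma 3.7 hold typically. We show by induction that each stage $p\ge1$ starts with

$$\|x-x^*\|\le\Delta_p\sqrt n,\qquad |\hat B\triangle B|\le4j_p. \tag{21}$$

Stage 0 starts with $\|x-x^*\|\le R\sqrt n$.

By (7) and Lemma 3.8, a proximal step increases $\|x-x^*\|$ by at most $n^{-10}$. So Lemma 3.8 applies throughout the stage.

The residual of $(\bar x,\bar s)$ in (1) is $\lambda_p(\bar x-z)$. As long as $\|\bar x-x^*\|\ge\Delta_{p+1}\sqrt n/2$, Lemma 3.6 gives

$$\|\bar x-z\|\ge\frac{c\,\Delta_{p+1}^2\sqrt n}{\ell^5\lambda_p}\ge\begin{cases}c\sqrt n/\ell^{11},&p=0,\\ c\,\Delta_p\sqrt n/\ell^{8},&p\ge1.\end{cases}$$

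By (7), this can last for only $O(\ell^{22})$ steps when $p=0$, and $O(\ell^{16})$ steps when $p\ge1$. The errors $n^{-10}$ are too small to affect these counts. All later iterates of the stage, including the last two, lie within $\Delta_{p+1}\sqrt n$ of $x^*$. This is the first part of (21) for stage $p+1$.

At the end of a stage $p\ge1$, Lemmas 3.7 and 3.8 give $\|y-y^*\|_{(j_p)}<\rho_p$. By (20), there are fewer than $2j_p\le4j_{p+1}$ wrong signs. At the end of stage 0, the identity $s-s^*=M(x-x^*)+x-z$ gives $\|y-y^*\|\le C\Delta_1\sqrt n<\rho_1$, and (20) applies again. This proves (21).

After the last stage, $\lambda_{\bar p}<2\ell^{10}/n$, so

$$\|y-y^*\|_\infty<\rho_{\bar p}\le\ell^{13}/n.$$

Hence $\hat B$ agrees with $B$ outside $U$. Every $i\in U$ has $|y_i^*|\le2\ell^{13}/n$, so $|U|\le2\ell^{14}$ by (9).

Add the equations $x_U+s_U=a$ to the linear equations of the termination step. The resulting square system is nonsingular. Indeed, a homogeneous solution satisfies $0\le x^TMx=-\|x_U\|^2$. Thus $x_U=s_U=0$, and then $x=0$ because $\det M_B>0$.

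One factorization and $|U|+1$ solves therefore express all variables as affine functions of $a$. What remains is a complementarity condition on a monotone affine set of pairs $(x_U,s_U)$ of dimension $|U|$. This is a monotone horizontal LCP of order $|U|$.

The pair $(x_U^*,s_U^*)$ solves it. By monotonicity, every solution satisfies $x_U^Ts_U^*+s_U^Tx_U^*=0$. Hence $x_N=0$ and $s_B=0$, so the solution is $(x^*,s^*)$. The operation counts follow from $\bar p=O(\log n)$. □

**Corollary 3.10.** *Under the hypotheses of Theorem 3.9, including the bound on $x^*$, and outside the same exceptional event, $O(n^3\log n)$ arithmetic operations reduce (1) to an equivalent monotone horizontal LCP of order $O(\log^{14}n)$.*

The small problem may be solved exactly by any finite method, or to a prescribed accuracy by an infeasible IPM such as that of [18]. It requires no further systems of order $n$.

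## 4. Problems with the Feasible Point $(e,e)$

The test problems of [12] are built so that $(e,e)$ is feasible. We show that imposing this on the unperturbed problem gives the norm bound needed in Theorem 3.9.

**Lemma 4.1.** *There is an absolute constant $\sigma_0>0$ with the following property. Let $M_0$ be monotone with $\|M_0\|\le1$, let $q_0=e-M_0e$, and fix $0<\sigma\le\sigma_0$. With probability at least $1-e^{-cn}$, the perturbed problem has a solution with $\|x^*\|\le\sigma^{-3}\sqrt n$.*

*Proof.* We may assume $\|S\|\le3$, $\|g\|\le2\sqrt n$ and $\sigma\le1/5$. Put

$$s^0=Me+q=e+\sigma(Se+g),\qquad b=(e/2-s^0)^+.$$

The Gaussian vector $Se+g$ has covariance at most $2I$. Gaussian tail bounds give $\mathbb E\|b\|\le\sigma^3\sqrt n/2$ for small $\sigma$. By Gaussian concentration, $\|b\|\le\sigma^3\sqrt n$ except with probability $e^{-cn}$.

For $0<\epsilon\le1$, let $(x,s)$ solve the LCP with data $M+\epsilon I$ and $q$. Monotonicity gives $(x-e)^T(s-s^0-\epsilon e)\ge0$, and so

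$$\|s\|_1+\tfrac12\|x\|_1\le3n+\sigma^3\sqrt n\,\|x\| .$$

Suppose that $\|x\|>\sigma^{-3}\sqrt n$. Since $\|q\|_1\le3n$, the unit vector $\hat x=x/\|x\|$ satisfies

$$\|\hat x\|_1\le8\sigma^3\sqrt n,\qquad\|M\hat x\|_1\le15\sigma^3\sqrt n .$$

Let $k=\lceil\sigma^2n\rceil$ and fix a $\sigma^2$-net of the unit vectors with at most $k$ nonzero entries. For small $\sigma$, it can be chosen with at most $e^{n/32}$ points. Outside its $k$ largest entries, $\hat x$ has norm at most $8\sigma^2$. So some net point $a$ lies within $17\sigma^2$ of $\hat x$, and $\|Ma\|_1\le83\sigma^2\sqrt n$.

For a fixed net point $a$, the entries of $Ma$ outside the support of $a$ are independent Gaussians of variance $\sigma^2/n$. There are at least $n/2$ of them, and each has modulus at least $\sigma/(2\sqrt n)$ with probability at least $1/2$. Thus $\|Ma\|_1\ge\sigma\sqrt n/16$ except with probability $e^{-n/16}$. After a union bound over the net, this is a contradiction for small $\sigma$.

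Hence $\|x\|\le\sigma^{-3}\sqrt n$ for all $\epsilon\in(0,1]$. A limit point as $\epsilon\to0$ solves (1). □

**Corollary 4.2.** *Fix $0<\sigma\le\sigma_0$ and $0<\theta\le\theta_0(\sigma,\sigma^{-3})$. Let $M_0$ be any monotone matrix with $\|M_0\|\le1$, and let $q_0=e-M_0e$. Except with negligible probability, the problem with data (2) is solvable, and the algorithm solves it within the bounds of Theorem 3.9.*

## 5. Conclusion

We have shown that Gaussian noise of fixed size, in the skew part of the matrix and in the vector $q$, makes polylogarithmically many Newton systems sufficient for normalized monotone LCPs with bounded solutions. The unperturbed matrix is otherwise arbitrary. In particular, the result covers self-dual linear programs under perturbations that preserve self-duality.

The result does not come from a bounded condition number. If $M_0$ is skew-symmetric, Lemma 3.4 and (5) at $\lambda=\ell^5/n$ force the smallest singular value of $M_B$ to tend to zero. Only the small regularized Schur complements stay well conditioned, and the correctors need nothing more.

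Three questions remain open here. The first is the true dependence on $\sigma$, $R$ and $\log n$, which we have not optimized. The second is whether the theorem holds when only the constraint matrix of a linear program is perturbed, rather than the whole skew-symmetric matrix. The third is whether it extends to $P_*(\kappa)$-matrices with $\kappa>0$.
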